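\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Cartel Stability under Fixed Market Shares]{Cartel Stability under
Fixed Market Shares:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note revisits the model of Bos and Marini (2019), in which vertically
differentiated firms with linear demands serve a covered market and collude
at pre-collusive market shares, using grim-trigger strategies. Their main
finding is that a lower competitive price-cost margin means a higher critical
discount factor. We derive it, with the exact thresholds, from one identity
that applies to all firms. Their proposition is printed as a ranking of the
unscaled slacks in the incentive constraints. That version holds with two
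firms but can fail with three, and we determine exactly when it is valid.
\medskip

\noindent\textbf{Keywords:} \textit{Cartel Stability, Critical Discount
Factor, Vertical Differentiation}.
\end{abstract}

\maketitle

\section{Introduction}

This note asks which member of a cartel is hardest to keep in line when the
members sell goods of different quality. Such firms generally differ in
prices, costs and sales. Each therefore needs its own minimum degree of
patience, its \textit{critical discount factor}, to comply with a price-fixing
agreement.

Early answers concern duopolies with identical costs. The weak link is the
high-quality firm in H\"{a}ckner (1994) and the low-quality firm in Symeonidis
(1999). Bos and Marini (2019), henceforth BM, allow for $n$ firms and unequal
costs in the setting of Mussa and Rosen (1978). They assume uniformly
distributed tastes, a covered market, an interior equilibrium, grim-trigger
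punishments and fixed market shares. They show that critical discount factors
are then ranked inversely to competitive price-cost margins.\footnote{Later
work studies cartel formation (Bos, Marini and Saulle, 2020), quality segments
(Bos and Marini, 2022) and quality-anchored buyers (Bos, Cesi and Marini,
2025).} Their proof, the only one we know of, substitutes explicit best
replies into the profit functions and evaluates deviation, Nash and collusive
profits. It does so separately for the intermediate firms, the top firm and
the bottom firm.

Below, we reach the same conclusion under the same assumptions by looking at
the size of a price cut. If the cartel adds $\Delta$ to all prices, a member
that undercuts by $x$ gains an amount proportional to $x(\Delta-x)$. The
result follows at once, without best-reply formulas or a distinction between
types of firm. The model, the common price increase and the formula for the
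critical discount factor are due to BM. The fact that, with linear demand, the
best price change is half the break-even change is familiar from critical loss
analysis (see, e.g., Farrell and Shapiro, 2008).

One correction is needed. BM prove a ranking of critical discount factors, but
state their Proposition 1 as a ranking of the slacks $\Omega_i$ in the
incentive constraints. \textit{Read literally, that statement is false}, even
at the cartel's optimal sustainable prices. It becomes true once each slack is
divided by the absolute slope of the firm's demand. We prove this corrected
version together with the ranking of critical discount factors, and give the
exact condition for the printed inequality.

Section 2 describes the setting, Section 3 gives the proof and Section 4 sums
up. The counterexample is in the appendix.

\section{Model}

The setting is that of BM. Firms $i\in N=\{1,\ldots,n\}$, with $n\geq2$, have
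qualities $0<v_1<\cdots<v_n$ and constant unit costs
$0<c_1\leq\cdots\leq c_n$. In each of infinitely many periods they
simultaneously choose prices $p_i\in[0,\overline{\theta}v_n]$, having observed
all earlier prices. The common discount factor is $\delta\in(0,1)$.

Consumer types $\theta$ are uniform on
$[\underline{\theta},\overline{\theta}]\subset\mathbb{R}_{++}$. Type $\theta$
buys at most one unit, obtaining $\theta v_i-p_i$ from firm $i$ and zero from
not buying. The type indifferent between firms $i$ and $i+1$ is
\begin{equation}
\theta_i=\frac{p_{i+1}-p_i}{v_{i+1}-v_i},\qquad i=1,\ldots,n-1.
\label{cutoff}
\end{equation}
The market is covered. With $\theta_0=\underline{\theta}$ and
$\theta_n=\overline{\theta}$, demands and profits are\footnote{As in BM, the
constant density is omitted. Including it would multiply all profits by the
same positive number.}
\begin{equation}
q_i(p)=\theta_i-\theta_{i-1},\qquad \pi_i(p)=(p_i-c_i)\,q_i(p).
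\label{profit}
\end{equation}
Thus $q_i$ is affine in $p_i$ with a constant slope $-k_i<0$. Here $k_i$ is
the sum of $1/|v_l-v_i|$ over the one or two neighbors $l=i\pm1$ in $N$. The
main proof does not use its value.

Let $p^{\ast}$ be the static Nash equilibrium, with asterisks marking values
at $p^{\ast}$, and let $m_i=p_i^{\ast}-c_i$ be the competitive margin of firm
$i$. Following BM, we assume that all $m_i\geq0$ and that
\begin{equation}
0<p_1^{\ast}/v_1<\underline{\theta}<\theta_1^{\ast}<\cdots
<\theta_{n-1}^{\ast}<\overline{\theta}.
\label{interior}
\end{equation}

\section{Sustainability of Collusion}

An industry-wide cartel raises prices to $p^{c}$, keeping the market covered
and each firm's sales at $q_i^{\ast}$. Unchanged sales mean unchanged cutoffs
and hence, by (\ref{cutoff}), unchanged price differences. So all prices rise
by the same amount:
\begin{equation}
p_i^{c}=p_i^{\ast}+\Delta,\qquad
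0<\Delta\leq\underline{\theta}v_1-p_1^{\ast},
\label{cartel}
\end{equation}
where the upper bound expresses coverage. All prices in $[p_i^{\ast},p_i^{c}]$
are interior to the action set, since $p_i^{\ast}\geq c_i>0$ and
$p_i^{c}=p_1^{c}+\sum_{l<i}\theta_l^{\ast}(v_{l+1}-v_l)<\overline{\theta}v_i$.

Write $\pi_i^{c}=\pi_i(p^{c})$, and let $\pi_i^{d}$ be the maximum of $\pi_i$
over $p_i$ when all rivals charge their cartel prices. A deviation triggers
permanent reversion to $p^{\ast}$. The incentive compatibility constraint
(ICC) of firm $i$ is therefore $\Omega_i\geq0$, where
\begin{equation}
\Omega_i\equiv\pi_i^{c}-(1-\delta)\pi_i^{d}-\delta\pi_i^{\ast}
=\delta(\pi_i^{c}-\pi_i^{\ast})-(1-\delta)(\pi_i^{d}-\pi_i^{c}).
\label{ICC}
\end{equation}

\begin{proposition}
\label{main}
Under (\ref{profit}), (\ref{interior}) and (\ref{cartel}), every firm $i\in N$
has
\begin{equation}
\Omega_i=k_i\Delta\left[\delta m_i-(1-\delta)\frac{\Delta}{4}\right],
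\label{slack}
\end{equation}
so that its ICC holds if and only if
$\delta\geq\overline{\delta}_i\equiv\Delta/(\Delta+4m_i)$. In particular, if
$m_i>m_j$, then $\overline{\delta}_i<\overline{\delta}_j$ and
$\Omega_i/k_i>\Omega_j/k_j$.
\end{proposition}

\begin{proof}
The Nash first-order condition is $q_i^{\ast}=k_im_i$. Collusion adds $\Delta$
to the margin on these same sales, so $\pi_i^{c}-\pi_i^{\ast}=k_im_i\Delta$. A
deviation to $p_i^{c}-x$, for $x$ of either sign, changes the margin by $-x$
and sales by $k_ix$. It therefore earns
\begin{equation}
k_i(m_i+\Delta-x)(m_i+x)=\pi_i^{c}+k_i\,x(\Delta-x).
\label{key}
\end{equation}
This is largest at $x=\Delta/2$, so $\pi_i^{d}-\pi_i^{c}=k_i\Delta^{2}/4$.
Inserting the two differences in (\ref{ICC}) gives (\ref{slack}).
\end{proof}

The margin drops out of the gain from cheating for a simple reason. At Nash
prices, the margin earned on the buyers won by a small cut just offsets the
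revenue lost on existing buyers. The cartel leaves sales unchanged, so this
offset persists, and only the surcharge $\Delta$ makes cheating attractive.
Per unit of $k_i$, all firms thus face the same temptation, while the benefit
of collusion is proportional to the margin.

BM's Proposition 1 asserts that $m_i>m_j$ implies $\Omega_i>\Omega_j$. The
factor $k_i$ cancels from $\overline{\delta}_i$, however, and not from
$\Omega_i$. The following result settles when the printed inequality holds.

\begin{corollary}
\label{unscaled}
In the setting of Proposition \ref{main}, let $m_i>m_j$. Then
$\Omega_i>\Omega_j$ if and only if
\begin{equation}
4\delta\,(q_i^{\ast}-q_j^{\ast})>(1-\delta)\,\Delta\,(k_i-k_j).
\label{exact}
\end{equation}
This is the case if $k_i=k_j$, as in every duopoly. It is also the case if the
ICC of either firm holds with equality.
\end{corollary}

\begin{proof}
By (\ref{slack}),
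$4\Omega_i/\Delta=4\delta q_i^{\ast}-(1-\delta)\Delta k_i$, which gives
(\ref{exact}). If $k_i=k_j$, or if one of the two slacks is zero, then
$\Omega_i/k_i>\Omega_j/k_j$ reduces to $\Omega_i>\Omega_j$.
\end{proof}

BM's Corollary 1 says that lower quality means a tighter constraint when cost
differences are small. In terms of critical discount factors it follows too,
with an explicit bound on the cost difference.

\begin{corollary}
In the setting of Proposition \ref{main}, if $v_i>v_j$ and
$c_i-c_j\leq\underline{\theta}(v_i-v_j)$, then $m_i>m_j$ and hence
$\overline{\delta}_i<\overline{\delta}_j$.
\end{corollary}

\begin{proof}
By (\ref{cutoff}) and (\ref{interior}),
\[
p_i^{\ast}-p_j^{\ast}=\sum_{l=j}^{i-1}\theta_l^{\ast}(v_{l+1}-v_l)
>\underline{\theta}(v_i-v_j)\geq c_i-c_j. \qedhere
\]
\end{proof}

We end with a comment on the demand functions. Like BM, we evaluate deviations
using (\ref{profit}), which describes consumer choice as long as the cutoffs
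stay in order. If a cut drives a neighbor out of the market, (\ref{profit})
can overstate the deviator's sales. It cannot understate them, because every
buyer of firm $i$ lies in $[\theta_{i-1},\theta_i]$. The condition
$\delta\geq\overline{\delta}_i$ is therefore still sufficient when such
exclusion is taken into account. It also remains necessary if
$\Delta\leq2\min_l m_l$. Indeed, the cut $\Delta/2$ then takes at most
$k_l\Delta/2\leq q_l^{\ast}$ from any neighbor $l$, so the cutoffs stay in
order and $\pi_i^{d}$ is attained. For larger $\Delta$, our ranking, like that
of BM, is a statement about the payoffs (\ref{profit}).

\section{Conclusion}

In the model of Bos and Marini, a cartel that preserves market shares gives
firm $i$ an extra $k_im_i\Delta$ per period, while the best deviation yields a
one-time gain of $k_i\Delta^{2}/4$. The ratio of these amounts differs across
firms only through the competitive margin. This is why the firm with the
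lowest margin needs the most patience. The amounts themselves also depend on
the slope of demand, which is why unscaled slacks need not follow the order of
the margins.

\section{Appendix: Counterexample with Three Firms}

Let $[\underline{\theta},\overline{\theta}]=[3,14]$, $v=(1,2,3)$ and
$c=(1,3,12)$, so that $k=(1,2,1)$. At $p^{\ast}=(2,6,16)$, the cutoffs are
$\theta_1^{\ast}=4$ and $\theta_2^{\ast}=10$, and
\[
m=(1,3,4),\qquad q^{\ast}=(1,6,4).
\]
Each firm satisfies $q_i^{\ast}=k_im_i$ and each profit is concave in the own
price, so $p^{\ast}$ is the Nash equilibrium. Condition (\ref{interior}) reads
$0<2<3<4<10<14$, and (\ref{cartel}) allows $0<\Delta\leq1$. Since
$\Delta<2\min_l m_l$, no optimal deviation excludes a rival.

Take any $\delta\in(0,1)$ and any sustainable $\Delta\in(0,1]$, such as the
cartel's optimum $\Delta=\min\{1,4\delta/(1-\delta)\}$. The ICC of firm 1 says
that $(1-\delta)\Delta/4\leq\delta$. Hence, by (\ref{slack}),
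\[
\Omega_2-\Omega_3=\Delta\left[2\delta-(1-\delta)\frac{\Delta}{4}\right]
\geq\delta\Delta>0,
\]
although $m_3>m_2$. This contradicts the printed form of BM's Proposition 1.

For a direct numerical check, let $\delta=1/5$ and $\Delta=1$. Then
\[
\pi^{\ast}=(1,18,16),\qquad \pi^{c}=(2,24,20),\qquad
\pi^{d}=\left(\tfrac{9}{4},\tfrac{49}{2},\tfrac{81}{4}\right),
\]
which gives $\Omega=(0,\frac45,\frac35)$. The critical discount factors are
$(\frac15,\frac1{13},\frac1{17})$, in the order that Proposition \ref{main}
requires.

\begin{thebibliography}{99}
\bibitem{BCM} Bos, Iwan, Berardino Cesi and Marco A. Marini (2025), ``Cartel
Stability with Quality-Anchored Buyers,'' \textit{Economics Letters}, 254.

\bibitem{BM} Bos, Iwan and Marco A. Marini (2019), ``Cartel Stability under
Quality Differentiation,'' \textit{Economics Letters}, 174; arXiv:1812.10293.
Statements are cited from the arXiv version.

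\bibitem{BM22} Bos, Iwan and Marco A. Marini (2022), ``Collusion in
Quality-Segmented Markets,'' \textit{Journal of Public Economic Theory},
24(2), 293--323.

\bibitem{BMS} Bos, Iwan, Marco A. Marini and Riccardo D. Saulle (2020),
``Cartel Formation with Quality Differentiation,'' \textit{Mathematical Social
Sciences}, 106, 36--50.

\bibitem{FS} Farrell, Joseph and Carl Shapiro (2008), ``Improving Critical
Loss Analysis,'' \textit{The Antitrust Source}, February.

\bibitem{H} H\"{a}ckner, Jonas (1994), ``Collusive Pricing in Markets for
Vertically Differentiated Products,'' \textit{International Journal of
Industrial Organization}, 12(2), 155--177.

\bibitem{MR} Mussa, Michael and Sherwin Rosen (1978), ``Monopoly and Product
Quality,'' \textit{Journal of Economic Theory}, 18(2), 301--317.

\bibitem{S} Symeonidis, George (1999), ``Cartel Stability in
Advertising-Intensive and R\&D-Intensive Industries,'' \textit{Economics
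Letters}, 62, 121--129.
\end{thebibliography}
\end{document}
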